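# A lower bound for condensed message passing in densely connected CDMA systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is presented for Code Division Multiple Access (CDMA) detection with random binary codes of length $N$, at fixed load and fixed Gaussian noise level. Each node of the dense graph may broadcast arbitrary functions of its chips and of earlier messages, with $o(N^{5/4})$ bits broadcast in total. After any fixed number of iterations, the bit error rate is asymptotically no smaller than the density evolution value attained by the detector of Neirotti and Saad. With unrestricted iterations and the same budget, it is no smaller than the limit of density evolution, except possibly at countably many noise levels for each load. At loads of at least 4 it exceeds $0.23$ at every fixed noise level.

---

Message passing replaces one global inference problem by many local computations. On a dense graph the number of messages is itself an obstacle, so practical algorithms condense them. A node publishes a few aggregates, from which its neighbours recover what they need. Kabashima [1] condensed belief propagation (BP) in this way for CDMA detection.

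Neirotti and Saad [2] attached many replicas to each variable, in order to average over competing solutions as survey propagation does [3]. Optimizing one step at a time, they obtained a detector that follows the density evolution of BP without being told the noise level. They left the full potential of the approach open. One could try more replicas, richer couplings [4], nonlinear aggregates, or an optimization over the whole run.

Replica calculations in related models suggest that modelling the competing solutions does not improve on matched BP [5]. Rigorous results restrict the form of the algorithm. Celentano, Montanari and Wu [6] proved BP optimal among a fixed number of matrix–vector products interleaved with Lipschitz maps. Montanari and Wu [7] extended this to non-Gaussian matrices when the maps act coordinatewise. For the Gaussian spiked Wigner model, optimality is known among polynomials of sublinear degree, under a stability condition [8]. These results do not allow a node to compute arbitrary functions of its chips.

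Communication complexity does allow arbitrary functions. Its standard bounds for estimation, however, give the parties conditionally independent data [9], whereas here each chip is known at both ends of its edge. Chen and Grossman [10] identified this sharing as the obstacle to extending their bound for planted cliques. Bounds with shared edges are known for specially constructed graph instances [11].

In this article we determine the best error rate of condensed detection with shared binary chips, arbitrary node rules and $o(N^{1/4})$ bits per node on average. The main step is to silence a few random nodes, which makes the rules of all other nodes insensitive to individual chips. We combine this with the pinning method [12] and with Stein's method for local fields, as used for spin glasses by Chatterjee [13].

The received signal is

$$y_\mu=\frac1{\sqrt N}\sum_{k=1}^K s_{\mu k}b_k+\sigma n_\mu,\qquad \mu=1,\dots,N. \tag{1}$$

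The bits $b_k$ and the chips $S=(s_{\mu k})$ are uniform signs, the $n_\mu$ are standard Gaussian, and all are independent. The noise level $\sigma>0$ is fixed and $K/N\to\beta\in(0,\infty)$.

In a *condensed detector*, chip node $\mu$ holds row $\mu$ of $S$ and user node $k$ holds column $k$. All nodes know $y$, $\sigma$, an independent random seed and the bits broadcast so far. At each of $C$ steps this public information selects a node. The node broadcasts one bit, which is any measurable function of the public information and its own chips. The estimate $\hat b\in\{\pm1\}^K$ is computed from the final public information. We write $\pi$ for the string of broadcast bits and call it the transcript.

The detector has *$r$ iterations* if its steps form $r$ blocks of prescribed lengths. Each block opens with simultaneous messages of prescribed lengths from the chip nodes, which see only the earlier blocks. In the rest of the block only user nodes speak, in any manner.

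Up to rounding, the algorithm of [2] is of this kind: once the nodes publish their aggregates, both ends of an edge can reconstruct the messages on it.

Let $Dz$ be the standard Gaussian measure. The scalar channel $H=Eb+\sqrt E\,z$ has minimum squared error and minimum error probability

$$\psi(E)=1-\int Dz\,\tanh(E+\sqrt E z),\qquad P_b(E)=\int_{-\infty}^{-\sqrt E}Dz .$$

The optimized density evolution of [2] is

$$E^0=0,\qquad E^{t+1}=\frac1{\sigma^2+\beta\psi(E^t)}. \tag{2}$$

It increases to its least fixed point $E^\infty$. Define

$$E_*=\inf\{E>0:\ 1/E<\sigma^2+\beta\psi(E)\}.$$

Then $E^\infty\le E_*<\sigma^{-2}$. For $\sigma<\sigma'$ we have $E_*(\sigma')\le E^\infty(\sigma)$, so the intervals $(E^\infty,E_*)$ for different noise levels are disjoint. Hence $E_*=E^\infty$ for all but countably many $\sigma$ at each load.

**Theorem.** *Fix $\beta,\sigma,\varepsilon>0$ and an integer $r\ge1$. There is $c>0$ such that, for large $N$, every condensed detector for (1) with $C\le cN^{5/4}$ satisfies the following with probability at least $1-e^{-cN}$.*

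*(a) Its bit error rate is at least $P_b(E_*)-\varepsilon$.*

*(b) If it has $r$ iterations, its bit error rate is at least $P_b(E^r)-\varepsilon$.*

If either claim fails, then along a subsequence of $N$ there are detectors with $C=o(N^{5/4})$ that violate it with probability $e^{-o(N)}$. Fixing the seed makes them deterministic. We work with such a sequence and set

$$\eta=\max\{CN^{-5/4},\,1/\ln N\}\to0,\qquad p=\lfloor N^{3/4}\rfloor,\qquad L=\lceil\eta N\rceil,\qquad M=\eta^{-1/8}.$$

Progress will be measured by lists of candidate solutions. An *$\ell$-list based on $\pi$* consists of $2^\ell$ vectors, determined by $(y,\pi)$, with coordinates in $[-1,1]\cap K^{-1}\mathbb Z$. It *$v$-covers* $b$ if one of its vectors $m$ satisfies $|b-m|^2\le vK$.

For $v<1$ this inequality forces $m\ne0$ and $b\cdot m\ge|m|\sqrt{(1-v)K}$. Since $b$ is independent of $y$, Hoeffding's inequality gives

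$$\mathbb P(\text{an }\ell\text{-list based on the empty transcript }v\text{-covers }b)\le2^\ell e^{-(1-v)K/2}. \tag{3}$$

The next statement says that enlarging a list subexponentially gains at most one step of (2).

**Proposition.** *Let $\pi$ be an initial segment of the transcript and let $\pi'=\pi$. Alternatively, let $\pi$ and $\pi'$ consist of the first $t$ and $t-1$ iterations. Let $\mathcal E$ be an event of probability $e^{-o(N)}$ determined by $(b,y,\pi)$. Fix $v>0$ and put $E=1/(\sigma^2+\beta v)$.*

*Suppose that, given $\mathcal E$, the probability that an $L$-list based on $\pi'$ $v$-covers $b$ tends to zero, uniformly over such lists. Then, given $\mathcal E$:*

*(i) every $o(N)$-list based on $\pi$ has $\mathbb E\min_m|b-m|^2/K\ge\psi(E)-o(1)$;*

*(ii) every estimate $\hat b(y,\pi)$ has expected bit error rate at least $P_b(E)-o(1)$.*

*Proof of the theorem from the proposition.* For (b), we claim that any $o(N)$-list based on $t$ iterations $v$-covers $b$ with exponentially small probability whenever $v<\psi(E^t)$. The case $t=0$ is (3).

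Assume the claim for $t-1$. The hypothesis of the proposition then holds for every admissible $\mathcal E$ and every positive $v<\psi(E^{t-1})$. By continuity, its conclusions hold with $E=E^t$. If the claim failed for $t$, the covering event would have probability $e^{-o(N)}$ along a subsequence, and taking it as $\mathcal E$ would contradict (i). At $t=r$, taking $\mathcal E$ to be the violation of (b) contradicts (ii).

For (a), choose $E<\sigma^{-2}$ with $1/E<\sigma^2+\beta\psi(E)$ and $P_b(E)>P_b(E_*)-\varepsilon$. Then $v=(1/E-\sigma^2)/\beta$ lies in $(0,\psi(E))$. Let $\mathcal S$ be the violation of (a), with probability $q=e^{-o(N)}$. Choose $\ell=o(N)$ such that $2^{L-\ell}(C+1)/q\to0$.

For each $j\le C$, choose an $\ell$-list $\mathcal L_j$ based on the first $j$ bits that maximizes the conditional probability of $v$-covering $b$. Let $\mathcal C_j$ be its covering event. Any $L$-list based on the same bits satisfies

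$$\mathbb P(\text{it }v\text{-covers }b,\text{ and }\mathcal C_j\text{ fails})\le2^{L-\ell}. \tag{4}$$

Indeed, divide $\mathcal L_j$ into $2^{\ell-L}$ equal groups. Some group is the only one to cover $b$ with conditional probability at most $2^{L-\ell}$, and replacing it by the other list cannot improve $\mathcal L_j$.

For $j<C$, let $\mathcal E_j$ be the event that $\mathcal C_j$ fails but one of the two possible lists $\mathcal L_{j+1}$ covers $b$. These two lists form an $(\ell+1)$-list based on $j$ bits. Put $\mathcal E_C=\mathcal S\setminus\mathcal C_C$.

We have $\mathcal S\subset\mathcal C_0\cup\bigcup_j\mathcal E_j$. By (3), some $\mathcal E_j$ has probability at least $q/(2C+2)$. By (4), the proposition applies to it with $\pi'=\pi$. If $j<C$, conclusion (i) contradicts $v<\psi(E)$. If $j=C$, conclusion (ii) contradicts the choice of $E$. ∎

We now prove the proposition. Messages such as parities can change whenever a single chip is flipped, which prevents a direct cavity argument. We first remove this rigidity.

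Let $\Lambda$ consist of $2p$ chip nodes and $2p$ user nodes, chosen uniformly and independently of everything else. Call these nodes *silenced*. The remaining nodes and the chips between them form the *core*. Put

$$z_\mu=\frac1{\sqrt N}\sum_{k:\,(\mu,k)\text{ core}}s_{\mu k}b_k,\qquad a=\frac{y-z}{\sigma^2}.$$

In the reference law $\mathbb P^\circ$, the signal is $y=z+\sigma n$ and the silenced nodes broadcast fair coins in place of their messages. Under this law $a\sim\mathcal N(0,\sigma^{-2}I)$ is independent of $(b,S,\Lambda)$.

For given $(y,\pi)$, let $f_\mu$ be the indicator of the rows with which node $\mu$ would send its bits of $\pi$. Define $g_k$ likewise for columns. Write $\mathcal Y=(y,\pi,\Lambda)$, let $\mathbb P_{\mathcal E}$ be the true law conditioned on $\mathcal E$, and let $\mathrm{KL}$ denote relative entropy.

**Lemma 1.** *There is a law $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|\mathbb P^\circ)=o(N)$ that can be coupled to $\mathbb P_{\mathcal E}$ so that $\mathcal Y$ agrees and the two versions of $b$ differ in $o(N)$ places in expectation. Moreover,*

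$$\mathbb Q(b,S\mid\mathcal Y)\propto e^{-\lambda\varphi(b)-|y-z|^2/2\sigma^2}\prod_{\mu\text{ core}}f_\mu\prod_{k\text{ core}}g_k, \tag{5}$$

*where $\lambda\to0$ and $\varphi$, which may depend on $\mathcal Y$, is 1-Lipschitz in Hamming distance.*

*Proof.* Put $\Delta=Sb/\sqrt N-z$, and let $C_\Lambda$ count the bits sent by silenced nodes. Under $\mathbb P_{\mathcal E}$,

$$\ln\frac{d\mathbb P_{\mathcal E}}{d\mathbb P^\circ}=-\ln\mathbb P(\mathcal E)+C_\Lambda\ln2+\frac{|\Delta|^2}{2\sigma^2}+\frac{\Delta\cdot n}{\sigma}.$$

Since $\Lambda$ is independent of $(y,\pi)$, the mean of $C_\Lambda$ is $O(pC/N)=o(N)$.

Under $\mathbb P$, given $\Lambda$, the $\Delta_\mu$ are independent normalized sums of signs. Their variances are bounded and sum to $O(p)$. Thus $\mathbb Ee^{\theta|\Delta|^2}\le e^{O(p)}$ for a small fixed $\theta>0$, and Jensen's inequality gives $\mathbb E[|\Delta|^2\mid\mathcal E]=o(N)$. Similarly, $|n|^2$ and $|y|^2$ have conditional means $O(N)$. Therefore $\mathrm{KL}(\mathbb P_{\mathcal E}\|\mathbb P^\circ)=o(N)$.

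Let $\rho$ and $\nu$ be the laws of $b$ given $\mathcal Y$ under $\mathbb P_{\mathcal E}$ and $\mathbb P^\circ$. The law $\nu$ has full support. Consider

$$\mathrm{KL}(\tilde\rho\|\nu)+\lambda\,(\mathbb E_{\tilde\rho}\varphi-\mathbb E_\rho\varphi)$$

over laws $\tilde\rho$ and 1-Lipschitz functions $\varphi$ vanishing at a fixed point. It is convex in $\tilde\rho$ and linear in $\varphi$, on compact convex sets, so it has a saddle point. There $\tilde\rho\propto e^{-\lambda\varphi}\nu$. Kantorovich duality and comparison with $\tilde\rho=\rho$ give

$$\mathrm{KL}(\tilde\rho\|\nu)+\lambda\,d_W(\tilde\rho,\rho)\le\mathrm{KL}(\rho\|\nu),$$

where $d_W$ is the Hamming transport distance.

Define $\mathbb Q$ by drawing $\mathcal Y$ from $\mathbb P_{\mathcal E}$, then $b$ from $\tilde\rho$, then $S$ from $\mathbb P^\circ(\cdot\mid b,\mathcal Y)$. The chain rule gives all the claims if $\lambda\to0$ slowly enough. ∎

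From here on, expectations refer to $\mathbb Q$. By the coupling, it suffices to prove (i) and (ii) under this law.

We will use the entropy inequality $\mathbb EX\le\mathrm{KL}(\mathbb Q\|\mathbb P^\circ)+\ln\mathbb E^\circ e^X$. If $\chi$ clips each coordinate to $[-M,M]$, it gives

$$\mathbb E|a|^2=O(N),\qquad\mathbb E|a-\chi(a)|^2=o(N). \tag{6}$$

Next compare $\mathbb P^\circ$ with the law under which $b,S,\pi,\Lambda$ are uniform, $y\sim\mathcal N(0,\sigma^2I)$, and all are independent. The density ratio is at most $2^Ce^{|y|^2/2\sigma^2}$, so the relative entropy of $\mathbb Q$ from that law is $O(C+N)$. Conditioning on $z$ costs at most a further $N\ln(K+1)$. Hence

$$D:=\mathbb E\,\mathrm{KL}\big(\mathbb Q(S\mid b,a,\mathcal Y)\,\|\,\text{uniform}\big)=O(\eta N^{5/4}). \tag{7}$$

The corresponding divergences of the individual rows sum to at most $D$, as do those of the columns. This remains true with less conditioning.

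The following lemma shows what silencing achieves. For a function $f$ on $\{\pm1\}^d$, let $f_J$ be its average over the coordinates in $J$. Let $s^{(k)}$ be $s$ with coordinate $k$ flipped.

**Lemma 2.** *Let $f$ take values in $\{0,1\}$, and let $J$ be a uniform set of $2p$ coordinates. Let $s$ be a random point which, given $J$ and its coordinates outside $J$, is uniform among the completions with $f=1$. Put $\delta=\mathbb E\,\mathrm{KL}(\mathrm{law}(s\mid J)\|\text{uniform})$. Then*

$$\mathbb E\sum_{k\notin J}\Big(1-\frac{f_J(s^{(k)})}{f_J(s)}\Big)_+^2\le\frac{18\,\delta d}{p}.$$

*Proof.* Order $J$ at random, with first half $A$ and second half $B$. For $k\notin B$ put $r_k=(1-f_B(s^{(k)})/f_B(s))_+^2\in[0,1]$, with $r_k=0$ if $f_B(s)=0$. Let $\bar r$ be their average.

Given the ordering and the coordinates outside $J$, the law of $s_A$ is proportional to $f_B$. For $k\notin J$, the conditional mean of $f_B(s^{(k)})/f_B(s)$ is therefore at most $f_J(s^{(k)})/f_J(s)$. The function $(1-x)_+^2$ is convex and nonincreasing, so the required expectation is at most $d\,\mathbb E\bar r$.

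Let $\kappa_j$ be the expected divergence of the $j$th coordinate of $J$ from a fair sign, given the ordering, the earlier coordinates and those outside $J$. The chain rule gives $\sum_j\kappa_j\le\delta$. Convexity and exchangeability make $\kappa_j$ nondecreasing, so $\kappa_p\le\delta/p$.

For $k\in A$, let $\theta$ be the mean of $s_k$ given the ordering and all coordinates outside $B\cup\{k\}$. Then $r_k=(2s_k\theta/(1+s_k\theta))_+^2\le4\theta^2$. Pinsker's inequality gives

$$\mathbb E\sum_{k\in A}r_k\le8p\kappa_p\le8\delta.$$

If $s$ were uniform and independent of $(A,B)$, then $A$ would be a uniform sample from the complement of $B$, given $(B,s)$. Maclaurin's inequality and $e^{-r}\le1-r/2$ would bound the mean of $\exp(p\bar r/2-\sum_Ar_k)$ by 1. The actual law has divergence $\delta$ from that one. The entropy inequality thus gives $p\,\mathbb E\bar r/2\le9\delta$. ∎

Sum (5) over the chips outside the core. Given $b$, $\mathcal Y$ and the other core chips, a core chip $s=s_{\mu k}$ then has law proportional to

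$$e^{sh_{\mu k}}(1+sF_{\mu k})(1+sG_{\mu k}),\qquad h_{\mu k}=\frac{b_ka_{\mu k}}{\sqrt N},\qquad a_{\mu k}=a_\mu+\frac{s_{\mu k}b_k}{\sigma^2\sqrt N}.$$

Here $F_{\mu k}=(f_+-f_-)/(f_++f_-)$, where $f_\pm$ is $f_\mu$ averaged over the silenced columns with $s_{\mu k}=\pm1$. The bias $G_{\mu k}$ is obtained from $g_k$ in the same way. None of $a_{\mu k},F_{\mu k},G_{\mu k}$ depends on $s_{\mu k}$. Set $F=G=h=0$ outside the core, and put $\omega=h^2+F^2+G^2$ on each edge.

By (5), the silenced part of a core row is uniform among its completions with $f_\mu=1$. Also, $f_\mu$ does not depend on $\Lambda$. We may therefore apply Lemma 2 given $y$, $\pi$ and the set of silenced rows. Columns are treated symmetrically. Since $(2sF/(1+sF))_+\ge(sF)_+$, this yields

$$\mathbb E\sum_{\mu,k}\big[(sF)_+^2+(sG)_+^2\big]=O(DN/p).$$

If $|F|\ge|G|$, $F\neq0$ and $|h|\le1/2$, the chip has the sign of $F$ with conditional probability at least $1/4$. The symmetric statement holds for $G$. Hence $\max(F^2,G^2)$ is at most $4h^2$ plus four times the conditional mean of the bracket above. By (6) and (7),

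$$\mathbb E\sum_{\mu,k}\omega_{\mu k}=O(\eta N^{3/2}). \tag{8}$$

Let $e_{\mu k}$ be the conditional mean of the chip. The inequalities $|\tanh(x+x')-\tanh x-\tanh x'|\le|\tanh x\tanh x'|$ and $|\tanh(x+x')|\le|\tanh x|+|\tanh x'|$ give

$$|e-h-F-G|\le2\omega,\qquad e^2\le3\omega. \tag{9}$$

So the two ends of an edge bias its chip almost additively. We next show that the biases produced by one node are nearly orthogonal to the public estimation error.

**Lemma 3.** *Let $x\in[-1,1]^d$ be a random vector with finitely many values given data $\mathcal Z$, and let $s$ be another random variable. Independently choose $j$ uniformly from $\{0,\dots,L-1\}$ and reveal, or pin, $j$ independent uniform coordinates of $x$. Let $\mathcal G$ consist of $\mathcal Z$ and the pins, and put $m=\mathbb E[x\mid\mathcal G]$. Every vector $F$ determined by $(\mathcal G,s)$ satisfies*

$$\big(\mathbb E|(x-m)\cdot F|\big)^2\le\mathbb E|F|^2\Big(\frac{2d\,I(x;s\mid\mathcal Z)}{L}+\frac d{\sqrt L}\Big),$$

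*where $I$ denotes mutual information.*

*Proof.* Let $\gamma$ and $\Sigma$ be the mean and covariance of $x-m$ given $(\mathcal G,s)$. The conditional second moment of $(x-m)\cdot F$ is at most $|F|^2(|\gamma|^2+\|\Sigma\|_{\rm F})$, with $\|\cdot\|_{\rm F}$ the Frobenius norm.

Pinsker's inequality and the chain rule over the pins give

$$\mathbb E|\gamma|^2\le2\sum_iI(x_i;s\mid\mathcal G)\le2d\,I(x;s\mid\mathcal Z)/L.$$

One more pin lowers $\mathbb E\operatorname{tr}\Sigma$ by at least $\mathbb E\|\Sigma\|_{\rm F}^2/d$, by linear regression on that coordinate. The trace is at most $d$, so averaging over $j$ gives $\mathbb E\|\Sigma\|_{\rm F}^2\le d^2/L$. Cauchy–Schwarz completes the proof. ∎

We use the lemma twice, with independent pins. With $x=b$ and $\mathcal Z=(y,\pi',\Lambda)$, it defines an estimate $m$ of $b$. With $x=\chi(a)/M$ and $\mathcal Z=\mathcal Y$, it defines an estimate $m'$ of $\chi(a)$. Put

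$$\xi=b-m,\qquad\xi'=\chi(a)-m'.$$

The vector $F_{\mu\cdot}$ is determined by $(y,\pi',\Lambda)$ and row $\mu$. This holds also when $\pi'$ omits the last iteration, because these data determine the last message of a core chip node. The vector $G_{\cdot k}$ is determined by $\mathcal Y$ and column $k$.

Take $s$ to be that row or column. Averaged over nodes, the mutual informations are $O(\eta N^{1/4})$ by (7), and the mean squared norms are $O(\eta\sqrt N)$ by (8). Therefore

$$\frac1N\sum_\mu\mathbb E|\xi\cdot F_{\mu\cdot}|+\frac1K\sum_k\mathbb E|\xi'\cdot G_{\cdot k}|=O(M\eta^{1/4}\sqrt N)=o(\sqrt N). \tag{10}$$

Taking $s$ constant and $F$ equal to the estimate itself gives

$$\mathbb E|\xi\cdot m|+\mathbb E|\xi'\cdot m'|=O(M^2NL^{-1/4})=o(N). \tag{11}$$

For fixed $\Lambda$ and pin positions, the possible values of $m$ form, after rounding, an $L$-list based on $\pi'$. These choices are independent of the true $(b,y,\pi)$. The hypothesis of the proposition and the coupling of Lemma 1 thus give

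$$|\xi|^2/N\ge\beta v-o(1)\quad\text{in probability.} \tag{12}$$

We now extract a Gaussian variable from a single row or column. Call a row *free* if it is in the core and was not pinned in forming $m'$. Consider either the core chips of a uniformly chosen free row, or the chips of a uniformly chosen core column that lie in free rows. Denote these chips by $s_i$ and their conditional means by $e_i$.

Let $\mathcal F$ consist of $b$, $\mathcal Y$, the pin positions, the chosen node and all other core chips. Only $o(N)$ nodes are excluded from the choice, so the averaged bounds above hold for the chosen node.

**Lemma 4.** *Let $u,\zeta,\tau$ be $\mathcal F$-measurable vectors with $|u_i|\le2M$, $|\tau_i|\le1$ and $\mathbb E(|u|^2+|\zeta|^2)=O(N)$. Put $V=|u|^2/N$. Suppose that a random variable $\alpha$ satisfies $\mathbb E|\alpha V|=O(1)$, and that*

$$\frac{u\cdot\zeta}N-V\to0,\qquad\frac{u\cdot(e-\tau)}{\sqrt N}-\alpha V\to0\quad\text{in mean absolute value.} \tag{13}$$

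*Let $X-\zeta\cdot s/\sqrt N$ and $Y$ be $\mathcal F$-measurable. Put $Z=u\cdot(s-\tau)/\sqrt N$ and $H=X-Z$. Then $\mathbb E|Z|=O(1)$, and*

$$\mathbb E\big[(Z-\alpha V)\Phi-V\partial_Z\Phi\big]\to0 \tag{14}$$

*for every bounded $\Phi(Z,H,Y)$ with bounded first and second derivatives in $(Z,H)$.*

*Proof.* Let $\nabla_i\Phi$ be half the difference between the values of $\Phi$ at $s_i=1$ and $s_i=-1$. Then

$$\mathbb E[(s_i-e_i)\Phi\mid\mathcal F]=\mathbb E[(1-e_i^2)\nabla_i\Phi\mid\mathcal F],$$

$$\nabla_i\Phi=\frac{u_i\partial_Z\Phi+(\zeta_i-u_i)\partial_H\Phi}{\sqrt N}+O\Big(\frac{u_i^2+\zeta_i^2}N\Big).$$

Multiply by $u_i/\sqrt N$, sum over $i$ and take expectations. The Taylor remainders contribute $O(M/\sqrt N)$. By (8) and (9), $\mathbb E|e|^2=O(\sqrt N)$, so the terms containing $e_i^2$ contribute $O(MN^{-1/4})$. Both vanish because $M\le(\ln N)^{1/8}$. Now (13) gives (14). The choice $\Phi=\tanh Z$ bounds $\mathbb E|Z|$. ∎

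Apply this first to a row $\mu$. Restricting all vectors to core columns, take

$$u=\xi,\qquad\zeta=b,\qquad\tau=G_{\mu\cdot},\qquad\alpha=a_\mu,\qquad X=z_\mu.$$

The vector $\tau$ is $\mathcal F$-measurable because $G_{\mu k}$ involves no chip of row $\mu$. The first condition in (13) follows from (11), and it holds in mean square as well since its terms are bounded. For the second, (9) gives

$$\frac{u\cdot(e-\tau)}{\sqrt N}=a_\mu\frac{u\cdot b}N+\frac{\xi\cdot F_{\mu\cdot}}{\sqrt N}+O\Big(\frac{1+\sum_k\omega_{\mu k}}{\sqrt N}\Big),$$

and (6), (8) and (10) apply.

Let $V'=|\xi'|^2/N$. Take $Y$ to consist of $V$, $y_\mu$, $m'_\mu$ and $V'-(\xi'_\mu)^2/N$. These are $\mathcal F$-measurable because the row is free. The last differs from $V'$ by $O(M^2/N)$. All the variables are tight, so pass to a limit in law along a subsequence, using compactly supported $\Phi$.

Since $a_\mu=(y_\mu-H-Z)/\sigma^2$, equation (14) becomes Stein's characterization of a Gaussian law. Given $(H,Y)$, the limit of $Z$ is Gaussian with variance $(V^{-1}+\sigma^{-2})^{-1}$. By (12), the limit of $a_\mu$ therefore has conditional variance

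$$\frac1{\sigma^2}-\frac1{\sigma^2+V}\ \ge\ w:=\frac1{\sigma^2}-E>0.$$

We have $\xi'_\mu=a_\mu-m'_\mu+o(1)$ in probability, so Fatou's lemma gives

$$\mathbb E[(\xi'_\mu)^2(w-V')_+]\ge w\,\mathbb E(w-V')_+-o(1).$$

Averaging over the chosen row bounds the left side by $(1+o(1))\,\mathbb E[V'(w-V')_+]$. Hence $\mathbb E(w-V')_+^2\to0$. Every subsequence has a further one on which this argument applies, so

$$V'\ge w-o(1)\quad\text{in probability.} \tag{15}$$

Now apply Lemma 4 to a column $k$. On the free rows take

$$u_\mu=\chi(a_{\mu k})-m'_\mu,\qquad\zeta_\mu=a_{\mu k},\qquad\tau_\mu=F_{\mu k},$$

and put

$$\alpha=b_k,\qquad X=T_k:=\frac1{\sqrt N}\sum_{\mu\text{ core}}s_{\mu k}a_{\mu k}.$$

The vector $\xi'$ vanishes on pinned rows. On core rows it differs from $u$, extended by zero, by $O(1)$ in norm. Its silenced part has squared norm $O(pM^2)=o(N)$. Also,

$$\xi'\cdot a-|\xi'|^2=\xi'\cdot m'+\xi'\cdot(a-\chi(a)).$$

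Thus $V-V'\to0$ in mean absolute value, and (6) and (11) give the first condition in (13). The second follows from (8), (10) and

$$\frac{u\cdot(e-\tau)}{\sqrt N}=b_k\frac{u\cdot\zeta}N+\frac{u\cdot G_{\cdot k}}{\sqrt N}+O\Big(\frac{M\sum_\mu\omega_{\mu k}}{\sqrt N}\Big).$$

Let $x_k\in[-1,1]$ be any estimate computed from $\mathcal Y$ and the bits other than $b_k$. Take $Y=(b_k,x_k,V)$. The triple $(b_k,T_k,x_k)$ is tight, and each subsequential limit $(b,T,x)$ has three properties.

1. *The bit $b$ is uniform, and given $b$, $T\sim\mathcal N(b\sigma^{-2},\sigma^{-2})$.* Indeed,
$$T_k=b_k\sigma^{-2}+N^{-1/2}\sum_{\mu\text{ core}}s_{\mu k}a_\mu+o(1).$$
Under $\mathbb P^\circ$, given $(a,\Lambda)$, the pairs $(b_k,T_k)$ are independent and identically distributed. Outside an exponentially unlikely event, $|a|^2/N$ is close to $\sigma^{-2}$ and the entries above a large fixed threshold contribute little to it. The central limit theorem and Hoeffding's inequality then show that the empirical law of the pairs lies in any given neighbourhood of the stated law, except with exponentially small probability. Such events have $\mathbb Q$-probability $o(1)$, because $\mathrm{KL}(\mathbb Q\|\mathbb P^\circ)=o(N)$. This also proves tightness.

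2. *$\mathbb E[b\mid T,x]=\tanh T$.* The field $T_k$ does not depend on $b_k$. By (5), the mean of $b_k$ given $\mathcal Y$, $S$ and the other bits is $\tanh T_k+O(\lambda)$.

3. *In joint law with $(b,x)$, one has $T=H'+bw+\sqrt w\,g$, where $g$ is standard Gaussian and independent of $(b,H',x)$.* By (14), the limit of $Z$ given $(H,Y)$ is $\mathcal N(bV,V)$. By (15), $V\ge w$. Absorb the excess mean and variance into $H'$.

These properties make $x$ no better than an observation through the scalar channel. By properties 1 and 3, and division of characteristic functions, $H'$ given $b$ is $\mathcal N(bE,E)$.

Let $\rho_\pm$ be the law of $(H',x)$ restricted to $b=\pm1$, and let $\phi_w$ be the $\mathcal N(0,w)$ density. Property 2 says that the corresponding laws of $(T,x)$ agree after multiplication by $e^{\mp T}$. Now

$$e^{\mp T}\phi_w(T-H'\mp w)=e^{\mp H'-w/2}\,\phi_w(T-H').$$

So the finite measures $e^{-H'}\rho_+$ and $e^{H'}\rho_-$ have the same Gaussian convolution in their first coordinate, and are therefore equal. This means that $\mathbb E[b\mid H',x]=\tanh H'$. Consequently

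$$\frac1K\sum_k\mathbb E(b_k-x_k)^2\ge\psi(E)-o(1), \tag{16}$$

and sign-valued estimates have average error probability at least $P_b(E)-o(1)$. The choice $x_k=\hat b_k$ proves (ii).

For (i), let $\iota$ be the index of the list vector nearest to $b$, and take $x_k=\mathbb E[b_k\mid\mathcal Y,b_1,\dots,b_{k-1}]$. By Pinsker's inequality, revealing $\iota$ lowers the minimum squared error for $b_k$ by at most $2I(b_k;\iota\mid\mathcal Y,b_1,\dots,b_{k-1})$. These informations sum to at most the entropy of $\iota$, which is $o(N)$. Thus (16) gives (i). This completes the proofs of the proposition and the theorem. ∎

The bound is attained by a known algorithm. In node variables, the detector of [2] starts from $m^0=0$, $R^0=y$ and iterates

$$m^{t+1}=\tanh\!\Big[A^t\Big(m^t+\frac{S^{\sf T}R^t}{\sqrt N}\Big)\Big],\qquad R^{t+1}=y-\frac{Sm^{t+1}}{\sqrt N}+\beta(1-Q^{t+1})A^tR^t,$$

where $Q^t=|m^t|^2/K$ and $A^t=(|y|^2/N-\beta Q^t)^{-1}$. Chip nodes broadcast $R^t$, and user nodes broadcast $m^{t+1}$.

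Replace $Q^t$ and $A^t$ for a moment by $1-\psi(E^t)$ and $E^{t+1}$. State evolution [14], which holds for independent binary chips [15], then says the following. For fixed $r$, the empirical law of $b_k$ and the field producing $m_k^r$ converges to the scalar channel with parameter $E^r$.

The updates are Lipschitz, and $\|S\|=O(\sqrt N)$ with high probability. By induction, restoring the empirical coefficients and rounding messages to $O(\ln N)$ bits changes the iterates by $o(\sqrt N)$ in norm. Thus $O(N\ln N)$ bits achieve $P_b(E^r)$ with no knowledge of $\sigma$. Part (b) is sharp at every noise level, and part (a) is sharp whenever $E_*=E^\infty$.

To see the cost of condensing, take $\beta\ge4$. Pinsker's inequality and the Gaussian capacity bound give $1-\psi(E)\le\ln(1+E)\le E$. Hence $\sigma^2+\beta\psi(1/2)>2$, so $E_*\le1/2$. At every fixed $\sigma>0$, any condensed detector with $o(N^{5/4})$ bits therefore has error rate at least $P_b(1/2)-o(1)>0.23$, with high probability.

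Exhaustive search does much better at low noise. Fix $\varepsilon>0$. By the Chernoff bound and the central limit theorem, a word at Hamming distance at least $\varepsilon K$ from $b$ is at least as likely as $b$ with probability at most

$$\big[(1+\varepsilon\beta/\sigma^2)^{-1/2}+o(1)\big]^N.$$

For small $\sigma$ this is $o(2^{-K})$, so maximum likelihood has error rate below $\varepsilon$ with high probability. It can be run after broadcasting all $NK$ chips.

In summary, the stepwise optimization of Neirotti and Saad is asymptotically optimal, at every fixed iteration, among all condensed detectors with $o(N^{5/4})$ bits. This class includes any coupling of $o(N^{1/4}/\ln N)$ replicas whose aggregates are sent with $O(\ln N)$ bits each. Additional iterations within the same budget cannot pass the limiting error, except possibly at countably many noise levels for each load. The theorem does not cover unrestricted messages on individual edges, and it is not a bound on running time. At high load and low noise, the number of broadcast bits needed to do better lies between order $N^{5/4}$ and order $N^2$. Its exact order is not determined here.
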